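# SlabSort: How Far Index Ordering Can Lower the Exact Rank of Quantized Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting the entries of a weight matrix can make it approximately low rank. We ask how low the best permutation can make its *exact* rank, in the worst case over real $n\times n$ matrices with at most $k$ distinct values. Sorting can leave rank $\min(k,n)$. For $k=\lfloor n^\alpha\rfloor$ with fixed $0<\alpha<1$ and large $n$, we prove that the optimum is exactly $\lceil(2-\alpha)/(1-\alpha)\rceil$. For $k=n$ it is $(1+o(1))\log_4 n$. For $n\times\dots\times n$ tensors of fixed order, we determine the worst-case parameter count within a constant factor for every $k$, over all orderings and all networks in which each physical index lies on one core. The lower bounds use generic codebooks, and permutation storage is not counted.

## 1 Introduction

Tensor networks compress large language models (LLMs) by exploiting low-rank structure, which depends on how the entries are arranged (Van Loan & Pitsianis, 1993; Gleich, 2024). EinSort (Koike-Akino et al., 2026) makes this arrangement a design variable. Its Lemma 2.1 shows that a sorted matrix of i.i.d. uniform entries is asymptotically close to rank at most three. The authors list the search for the best ordering and topology among the remaining difficulties.

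Stored weights take finitely many values. For such data, much more is possible: every $n\times n$ matrix with at most $\sqrt n$ distinct values can be reordered to rank at most three, with no error and no distributional assumption. We show that the exponent $1/2$ cannot be raised, and we determine what happens beyond it.

We make four contributions. (1) We give orderings, called **SlabSort**, whose rank can be exponentially smaller than that of sorting. (2) For generic codebooks, we prove worst-case lower bounds against all permutations, which match these orderings in the leading constant in three regimes of $k$. (3) For tensors of fixed order, we show that canonical polyadic (CP) decomposition is worst-case optimal within a constant factor among networks with each physical index on one core. (4) For i.i.d. uniform entries on $n$ levels, we show that a generic codebook needs rank $\Theta(\log n)$ with high probability, whereas $\{1,\dots,n\}$ needs only $O(\log\log n)$.

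## 2 Tensorizing quantized weights without loss

### 2.1 Tensor networks and codebooks

A *network* is an einsum expression in which each physical index occurs once, on one core. Bond indices may be shared by any number of cores. This includes tensor train, tensor ring, CP, Tucker, hierarchical Tucker and PEPS. The *size* of a network is the total number of core entries.

Suppose a network of size $P$ represents an $n\times\dots\times n$ tensor. Each mode-$j$ fiber of the tensor is a linear combination of the mode-$j$ fibers of the core carrying that index. Hence

$$\text{every single-mode unfolding has rank at most }P/n.\tag{1}$$

A *codebook* is a list of distinct reals $x_1,\dots,x_k$, indexed by *levels* $t\in[k]=\{1,\dots,k\}$. It is *generic* if these numbers are algebraically independent over $\mathbb Q$, as almost all codebooks are. The *histogram* $m$ of a tensor records the number $m_t\ge0$ of occurrences of $x_t$.

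### 2.2 Index ordering

Write $\pi[X]$ for $X$ with its entries permuted by $\pi$, and put

$$r^*(X)=\min_\pi\operatorname{rank}\pi[X].$$

Let $\rho(n,k)$ be the maximum of $r^*(X)$ over real $n\times n$ matrices with at most $k$ distinct entries. Likewise, let $P_d(n,k)$ be the least $P$ such that every $d$-mode $n\times\dots\times n$ tensor with at most $k$ distinct entries has a reordering, of the same shape, represented exactly by a network of size at most $P$.

As a toy example, the following matrices have the same entries:

$$W_{\rm sort}=\begin{bmatrix}1&2&2&2\\2&2&2&3\\3&3&4&4\\4&4&4&4\end{bmatrix},\qquad W_\pi=\begin{bmatrix}2&2&3&4\\2&2&3&4\\2&2&3&4\\1&4&4&4\end{bmatrix}.$$

The sorted one has rank four, and the other has rank two.

Sorting fails in this way at every size. Put $w=\min(k,n)$. For $t<w$, let row $t$ consist of $t$ copies of $t$ followed by $n-t$ copies of $t+1$. Let all later rows be constantly $w$. This matrix is sorted and has rank $w$. Taking $n^{d-1}$ rows and using (1), a sorted tensor can require size $n\min(k,n)$ in every network.

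### 2.3 Theoretical analysis

Let $g(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu$, the entropy of a geometric distribution on $\{0,1,\dots\}$ with mean $\mu$.

**Theorem 2.1 (Optimal rank).** As $n\to\infty$, the following hold.

(a) Fix $0<\alpha<1$ and let $k=\lfloor n^\alpha\rfloor$. For all large $n$,
$$\rho(n,k)=\Big\lceil\frac{2-\alpha}{1-\alpha}\Big\rceil .$$

(b) If $n/k\to\mu\in(0,\infty)$, then
$$\rho(n,k)=(1+o(1))\frac{\ln n}{g(\mu)}.$$
In particular, $\rho(n,n)=(1+o(1))\log_4n$.

(c) Fix $1<\alpha<2$ such that $(2-\alpha)/(\alpha-1)$ is not an integer, and let $k=\lfloor n^\alpha\rfloor$. Then
$$\rho(n,k)=(1+o(1))\Big\lceil\frac{2-\alpha}{\alpha-1}\Big\rceil\frac kn .$$

Each lower bound is attained by a matrix over any given generic codebook.

Counting dimensions gives only $\rho(n,k)\ge k/n$ (Flanders, 1962). The theorem identifies a further obstruction, which is strongest when the number of levels is comparable to the side length. Changing the topology does not remove it.

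**Theorem 2.2 (All networks).** Fix $d\ge2$. For $n\ge2$ and $2\le k\le n^d$, put $D=\max(n/k,k/n)$. Then

$$P_d(n,k)=\Theta\Big(\max(n,k)\,\frac{\ln 2n}{\ln 2D}\Big),$$

with constants depending only on $d$. CP attains the upper bound. The lower bound is attained over any given generic codebook.

At $k=n$, the best ordering therefore needs $\Theta(n\log n)$ parameters in the worst case, while sorting can need $n^2$. The logarithm also appears for random data, where it depends on the arithmetic of the codebook.

**Theorem 2.3 (Random entries).** Let the entries of an $n\times n$ matrix $X$ be i.i.d. uniform on a codebook with $n$ levels. With probability tending to one:

(a) if the codebook is generic, then $r^*(X)=(\tfrac12+o(1))\log_4n$;

(b) if the codebook is $\{1,\dots,n\}$, then $r^*(X)=O(\log\log n)$.

Appendix B contains the proofs. The main idea of the lower bounds is to add up all entries of a rank-$r$ matrix. Over a generic codebook, the resulting identity forces all but $r^2$ multiplicities to be one linear function of the counts in just $r$ rows and columns. Few histograms have this form.

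### 2.4 SlabSort: Ordering by repeated rows

A *strip* of height $h$ consists of $h$ copies of one value. A *slab* consists of $n$ strips of equal height, placed side by side. Its rows are identical, so its rank is at most one.

For a histogram $m$ of total $Rn$, let $\sigma(m)$ be the least number of slabs that partition its entries. Stacking them gives an $R\times n$ matrix of rank at most $\sigma(m)$.

**Lemma 2.4.** Let $m$ have $k$ levels and total $Rn$, where $R\ge1$ is an integer. For all integers $B\ge2$ and $s\ge1$,

$$\sigma(m)\le1+\Big\lceil\frac{\ln R}{\ln(1+n/k)}\Big\rceil,\tag{2}$$

$$\sigma(m)\le\frac{sk}{n}+\frac{R}{B^s}+s(B-1).\tag{3}$$

This greedy procedure attains (2):

```python
def slabsort(m, n):              # histogram m with sum(m) = R*n
    k, R = len(m), sum(m) // n
    while R > 0:
        h = 1 + n * (R - 1) // (n + k)
        row = [t for t in range(k) for _ in range(m[t] // h)][:n]
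        for t in row: m[t] -= h
        R -= h
        yield h, row             # h copies of this row
```

It is worst-case optimal in Theorem 2.1(a). At $k=n$, its bound is asymptotically twice the optimum. Appendix B.2 closes this gap with randomly chosen slab heights.

## 3 Guarantees at LLM sizes

We ran no experiments. Table 1 evaluates the proved bounds for a $4096\times4096$ matrix. The last entry uses (3) with $s=3$ and $B=8$, and the other SlabSort entries use (2).

*Table 1: Exact rank after reordering, for arbitrary weights and codebooks.*

| Bits per weight | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| Rank that sorting can leave | 16 | 256 | 4096 | 4096 |
| SlabSort rank, at most | 3 | 4 | 13 | 77 |

## 4 Conclusion

Index ordering can make quantized matrices exactly low rank, even when sorting leaves them with full rank. In the worst case, rank three suffices for $n^\alpha$ levels precisely when $\alpha\le1/2$, and $n$ levels need rank asymptotic to $\log_4n$. For fixed tensor order, no network in the sense of Section 2.1 improves on the worst-case size of CP by more than a constant factor.

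## Impact Statement

The results are mathematical. They make no claim about the accuracy or speed of a deployed model.

## A Related work

### A.1 Reordering for low rank

The closest work is EinSort (Koike-Akino et al., 2026), whose guarantees concern approximation of sorted i.i.d. data. Van Loan & Pitsianis (1993) and Gleich (2024) use structured rearrangements to improve low-rank approximation. Tsakiris (2022) proves that only the obvious symmetries preserve the rank of a generic low-rank matrix. Haubenwallner & Heller (2026) compute exact tensor trains of binary tensors given by Boolean functions. We know of no earlier determination of $\rho$ or $P_d$.

### A.2 Spaces of bounded rank

A rank-$r$ matrix containing $k$ generic values defines a $k$-dimensional space of matrices of rank at most $r$. Flanders (1962) bounds the dimension of such a space by $rn$. The isotropy step in Lemma B.2 is the standard idea behind that bound. We combine it with the integrality of occurrence counts. The reconstruction formulas we use are those of skeleton decomposition (Goreinov et al., 1997; Caiafa & Cichocki, 2010).

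### A.3 Additive representations

Bound (3) uses radix addition chains in the manner of Brauer (1939). Erdős (1960) proved matching lower bounds for addition chains by counting. The second-moment argument in Lemma B.1 follows Erdős & Rényi (1965).

## B Theoretical analysis

### B.1 Proof of Lemma 2.4

*Bound (2).* Suppose $R\ge2$, and put $h=1+\lfloor n(R-1)/(n+k)\rfloor$, so that $h\le R-1$. Since $(n+k)(h-1)\le n(R-1)$,

$$\sum_t\lfloor m_t/h\rfloor\ge\frac{Rn-k(h-1)}{h}\ge n.$$

We can therefore remove a slab of height $h$. The remaining number of rows $R'=R-h$ satisfies

$$0\le R'-1<(R-1)\frac{k}{n+k}.$$

After at most $\lceil\ln R/\ln(1+n/k)\rceil$ steps, one row remains. It is a slab of height one.

*Bound (3).* Use the heights

$$\mathcal H=\{aB^i:1\le a<B,\ 0\le i<s\}\cup\{B^s\}.$$

Expanding $m_t$ in base $B$ cuts level $t$ into $\lfloor m_t/B^s\rfloor$ strips of height $B^s$ and at most $s$ other strips. This gives at most $sk+Rn/B^s$ strips in all.

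Each of the $s(B-1)$ heights above one is a sum of two smaller members of $\mathcal H$. Process these heights in decreasing order. At each, split fewer than $n$ strips in two, so that the number left at that height is divisible by $n$. The final number of strips of height one is also divisible by $n$, because the total number of entries is. We have added at most $ns(B-1)$ strips, and all strips now group into slabs. ∎

### B.2 Optimal slabs when $k$ is proportional to $n$

**Lemma B.1.** Suppose $n/k\to\mu\in(0,\infty)$. Uniformly over $1\le R\le n$ and histograms $m$ of total $Rn$,

$$\sigma(m)\le\frac{\ln R}{g(\mu)}+o(\ln n).$$

*Proof.* Fix $0<\nu<\mu$ and $\varepsilon\in(0,1)$ with $\nu'=(\nu+\varepsilon)/(1-\varepsilon)<\mu$. Implied constants may depend on these numbers, and $n$ is large. Put

$$q=\lceil\sqrt{\ln n}\rceil,\qquad p=\lfloor\nu q\rfloor,\qquad \mathcal C=\Big\{c\in\mathbb Z_{\ge0}^q:\sum_jc_j=p\Big\}.$$

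By Bertrand's postulate, choose a prime $B$ such that $A=|\mathcal C|/B$ lies in $[q^4,4q^4]$. Stirling's formula gives $\ln B=(g(\nu)+o(1))q$. In particular, $0<p<B$.

While $R\ge B^4$, we perform a round that removes some slabs and leaves every multiplicity, and the number of rows, divisible by $B$. We then divide all of them by $B$. A slab partition of the divided histogram gives one of the undivided histogram, by multiplying its heights by $B$. In each round, reserve a most frequent level $t_0$.

*Step 1: choose heights.* Draw $a$ uniformly from $[B]^q$. For a residue $y$, let

$$S_y=\{c\in\mathcal C:\langle a,c\rangle\equiv y\pmod B\}.$$

Distinct members of $\mathcal C$ are linearly independent modulo $B$, because they are distinct modulo $B$ and have the same nonzero coordinate sum. The events $c\in S_y$ are thus pairwise independent, each with probability $1/B$.

Consequently $|S_y|$ has mean $A$ and variance at most $A$. For each $j$, the sum $\sum_{c\in S_y}c_j$ has mean $Ap/q\le\nu A$ and variance at most $p^2A$.

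Call $y$ *good* if $|S_y|\ge(1-\varepsilon)A$ and all $q$ sums are at most $(\nu+\varepsilon)A$. By Chebyshev's inequality, a given $y$ fails with probability at most $(1+qp^2)/(\varepsilon^2A)=O(1/q)$. Fix $a$ such that $m_t\bmod B$ is good for all but $O(k/q)$ levels. Open $q$ empty slabs with heights $a_1,\dots,a_q$.

*Step 2: regular levels.* Call $t\ne t_0$ *regular* if its residue $y$ is good and $m_t\ge B^2$. Each regular level independently draws $c$ uniformly from $S_y$, and supplies $c_j$ strips to slab $j$ for every $j$. This uses at most $pB\le m_t$ entries and leaves a multiple of $B$.

The number of strips sent to one slab has mean at most $\nu'k$ and variance at most $kp^2$. Since $n-\nu'k=\Omega(n)$, the probability that some slab receives more than $n$ strips is $O(qp^2/n)<1$. Fix an outcome where none does.

*Step 3: other levels.* Let $k'$ be the number of non-regular levels $t\ne t_0$ with $m_t>0$. For each, expand $m_t\bmod B$ in base $q$ and remove the corresponding strips of heights $1,q,q^2,\dots$. They fit into at most

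$$\lceil\log_qB\rceil(1+qk'/n)\tag{4}$$

new slabs, possibly with empty places. Open one more empty slab, with its height in $[B]$ chosen to make the number of unused rows divisible by $B$.

*Step 4: fill the empty places.* We have opened $w=O(q^2)$ slabs, of total height at most $wB\le R/2$. Put fewer than $B$ strips of level $t_0$ into each, making its number of empty places divisible by $B$. This uses at most $wB^2\le Rn/k\le m_{t_0}$ entries.

Fill the other places in groups of $B$, each group lying in one slab and using one level. This is always possible. At least $Rn/2$ entries remain unplaced, so some level has at least $Rn/(2k)\ge B^2$ left.

Every remaining multiplicity except possibly that of $t_0$ is divisible by $B$. So is their total, and hence so is that of $t_0$. This completes the round.

*Counting slabs.* For the initial value of $R$, the number of rounds is $s\le\ln R/\ln B=O(q)$. A level satisfies $0<m_t<B^2$ in at most two rounds, since each round shrinks it by a factor of at least $B$. The sum of $k'$ over all rounds is therefore at most $2k+O(sk/q)=O(n)$.

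It follows that (4) sums to $O(q^2/\ln q)=o(\ln n)$. The other slabs opened in the rounds number $s(q+1)$. Once $R<B^4$, bound (2) finishes with $O(q)$ slabs. The total is at most $\ln R/g(\nu)+o(\ln n)$. Let $\nu\uparrow\mu$. ∎

### B.3 A few lines determine the histogram

A histogram $m$ is *$(\ell,b)$-linear* if there are $\ell$ histograms of total $n$, a set $E$ of at most $b$ levels, and a real linear form $\lambda$ such that

$$m_t=\lambda(c_t)\qquad(t\notin E).$$

Here $c_t\in\mathbb Z_{\ge0}^\ell$ lists the counts of level $t$ in the $\ell$ histograms. The property persists when $\ell$ or $b$ increases.

**Lemma B.2.** The histogram of an $n\times n$ matrix $X$ of rank $r$ over a generic codebook is $(r,r^2)$-linear.

*Proof.* Choose an invertible $r\times r$ submatrix $Y=X_{I,J}$. Then

$$X=X_{:,J}\,Y^{-1}X_{I,:}.$$

Let $E$ be the set of levels occurring in $Y$. Let $u_t\in\mathbb Z^r$ count level $t$ in each column of $J$, and let $v_t\in\mathbb Z^r$ count it in each row of $I$. Put

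$$w_t=(u_t,v_t),\qquad w_0=\sum_{t\in E}x_tw_t,\qquad Q(u,v)=u^\top Y^{-1}v.$$

Summing all entries of $X$ gives

$$\sum_tm_tx_t=Q\Big(w_0+\sum_{t\notin E}x_tw_t\Big).\tag{5}$$

Both sides are polynomials in $(x_t)_{t\notin E}$ with coefficients in $K=\mathbb Q(x_t:t\in E)$. These $x_t$ are algebraically independent over $K$, so we may compare coefficients.

The terms of degree one give $m_t=\nabla Q(w_0)\cdot w_t$ for $t\notin E$.

The terms of degree two show that $Q$ vanishes on the real span $W$ of $\{w_t:t\notin E\}$. The quadratic form $Q$ is nondegenerate on $\mathbb R^{2r}$, and $W$ lies in its own orthogonal complement with respect to $Q$. Hence $\dim W\le r$.

Some $r$ of the $2r$ coordinates therefore determine every vector of $W$ linearly. Let $c_t$ be the restriction of $w_t$ to these coordinates. Each coordinate is the histogram of a row or column, and $m_t$ is one linear function of $c_t$ for all $t\notin E$. ∎

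Let $H(L,k)=\ln\binom{L+k-1}{k-1}$ be the logarithm of the number of histograms of total $L$. With $D=\max(n/k,k/n)$, standard binomial estimates give

$$H(L,k)\ge(k-1)\ln\frac Lk,\qquad H(n,k)\le\min(n,k)\ln\big(e(1+D)\big).\tag{6}$$

**Lemma B.3.** For $k\le L$, the number of $(\ell,b)$-linear histograms of total $L$ is at most

$$\exp\big(\ell H(n,k)+(2b+\ell)\ln(L+1)\big).$$

*Proof.* There are $\exp(\ell H(n,k))$ choices of the $\ell$ histograms. There are at most $(L+1)^{2b}$ choices of $E$ together with its multiplicities.

Given these data, fix levels outside $E$ whose vectors $c_t$ form a basis of the span of $\{c_t:t\notin E\}$. There are at most $\ell$ such levels, so their multiplicities have at most $(L+1)^\ell$ choices. By linearity, they determine all other multiplicities outside $E$. ∎

### B.4 Proof of Theorem 2.1

Fix a generic codebook, and let $r$ be the maximum of $r^*(X)$ over $n\times n$ matrices on it. By Lemma B.2, every histogram of total $n^2$ is $(r,r^2)$-linear. Lemma B.3 gives

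$$H(n^2,k)\le rH(n,k)+3r^2\ln(n^2+1).\tag{7}$$

*(a)* Since $1+n/k>n^{1-\alpha}$, bound (2) gives

$$\rho(n,k)\le1+\Big\lceil\frac1{1-\alpha}\Big\rceil=\Big\lceil\frac{2-\alpha}{1-\alpha}\Big\rceil.$$

In particular, $r$ is bounded. Dividing (7) by $k\ln n$ and using (6) gives $2-\alpha\le r(1-\alpha)+o(1)$. Since $r$ is an integer, it equals the upper bound for large $n$.

*(b)* Lemma B.1 gives the upper bound, so $r=O(\ln n)$. Stirling's formula gives $H(n,k)=(g(\mu)+o(1))k$, and (6) gives $H(n^2,k)\ge(1-o(1))k\ln n$. The last term of (7) is $o(k)$. Hence $r\ge(1-o(1))\ln n/g(\mu)$.

*(c)* Put $s=\lceil(2-\alpha)/(\alpha-1)\rceil$. Because the ratio is not an integer, we can choose $\gamma$ with $(2-\alpha)/s<\gamma<\alpha-1$. Apply (3) with $R=n$ and $B=\lceil n^\gamma\rceil$. Its last two terms are $o(k/n)$, which proves the upper bound. In particular, $r=O(k/n)$.

For the lower bound, let $T=\lfloor n^2/k\rfloor$. Take $m_t=1+(t\bmod T)$ for $t<k$, and give all remaining entries to level $k$. Any one number is the multiplicity of at most $3k/T$ levels. This histogram is $(r,r^2)$-linear, with count vectors $c_t$.

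The number of vectors in $\mathbb Z_{\ge0}^r$ with coordinate sum below $s$ is at most

$$(r+1)^{s-1}=O\big(n^{(\alpha-1)(s-1)}\big)=o(T).$$

Outside $E$, equal count vectors force equal multiplicities. Also $|E|\le r^2=o(k)$. Thus all but $o(k)$ levels have $\|c_t\|_1\ge s$, and

$$rn=\sum_t\|c_t\|_1\ge(1-o(1))sk.\qquad∎$$

**Remark (Finite precision).** The lower bounds do not need transcendental values. Consider all $(r+1)\times(r+1)$ matrices whose entries are variables from $z_1,\dots,z_k$. Multiply their nonzero determinants together with all differences $z_t-z_{t'}$, $t<t'$. The product is a nonzero polynomial of degree at most $(r+1)k^{(r+1)^2}+k^2$. It is therefore nonzero at an integer point with $O(r^2\log k)$ bits per coordinate.

A matrix of rank at most $r$ over this integer codebook keeps rank at most $r$ when generic values are substituted. So the lower bounds in (a) and (b) hold for suitable codebooks of $O(\log n)$-bit and $O(\log^3n)$-bit integers, respectively.

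### B.5 Proof of Theorem 2.2

Put $\Psi=\max(n,k)\ln(2n)/\ln(2D)$. Constants may depend on $d$. Note that $\ln(2D)\le d\ln(2n)$.

*Upper bound.* Unfold the tensor into $R=n^{d-1}$ rows of length $n$. If $k\le n$, use (2) and $\ln(1+D)\ge\frac12\ln(2D)$. If $k>n$, use (3) with $B=\lceil2D\rceil$ and $s=\lceil\log_BR\rceil$, which gives $\sigma(m)\le4sD$. In both cases, $\sigma(m)=O(\Psi/n)$.

Stack the slabs in the lexicographic order of $[n]^{d-1}$. An initial segment of this order is a disjoint union of at most $d-1$ product sets. An interval is a difference of two initial segments. Each slab, padded with zeros, therefore has CP rank at most $2(d-1)$. The total size is at most $2d(d-1)n\sigma(m)=O(\Psi)$.

*Lower bound.* Fix a generic codebook, and let $P$ be the worst-case optimal size over it. By (1), $P\ge n$. Also $P\ge k$, since $k$ algebraically independent numbers cannot all be integer polynomials in fewer than $k$ reals. This proves the claim if $n$ is bounded or $D\ge n^{1/(2d)}$.

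Suppose now that $n$ is large and $D<n^{1/(2d)}$. Put $r=\lfloor P/n\rfloor$. The upper bound gives $r=O(n^{1/(2d)}\ln n)$. By (1), every histogram of total $n^d$ belongs to a tensor $X$ whose single-mode unfoldings have rank at most $r$.

For each mode $j$, let the columns of $F_j$ be fibers of $X$ that form a basis for the span of its mode-$j$ fibers. Choose rows $I_j$ such that $F_j[I_j]$ is invertible. The matrix $\Pi_j=F_jF_j[I_j]^{-1}$ recovers each mode-$j$ fiber from its restriction to $I_j$. Applying this in every mode gives

$$X=(\Pi_1\otimes\dots\otimes\Pi_d)\,X[I_1\times\dots\times I_d].$$

Let $E$ consist of the levels in $X[I_1\times\dots\times I_d]$ and in the matrices $F_j[I_j]$. Then $|E|\le b:=r^d+dr^2$. Let $c_t$ count level $t$ in each of the at most $dr$ chosen fibers.

The sum of all entries of $X$ is a polynomial $f$ in the sums of the chosen fibers, with coefficients in $\mathbb Q(x_t:t\in E)$. That is,

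$$\sum_tm_tx_t=f\Big(\sum_tx_tc_t\Big).$$

Comparing terms of degree one, as in (5), gives $m_t=\nabla f\big(\sum_{u\in E}x_uc_u\big)\cdot c_t$ for $t\notin E$. Thus every histogram is $(dr,b)$-linear.

Here $n^{3/4}<k<n^{5/4}$ and $b=O(\sqrt n\ln^dn)$, so $(2b+dr)\ln(n^d+1)=o(k)$. Lemma B.3 and (6) yield

$$\big(\tfrac34-o(1)\big)k\ln n\le dr\min(n,k)\ln\big(e(1+D)\big).$$

Therefore $P\ge rn=\Omega(\Psi)$. ∎

### B.6 Proof of Theorem 2.3

Each multiplicity is binomial with mean $n$. Put $\Delta=\lceil2\sqrt{n\ln n}\rceil$. By Chernoff's bound, all multiplicities are at least $n-\Delta$ with probability at least $1-1/n$.

*(a)* On this event, remove a slab of height $n-\Delta$ with one strip of each level. Lemma B.1 with $R=\Delta$ and $g(1)=\ln4$ gives the upper bound.

By Stirling's bounds, any one histogram has probability at most

$$\frac{(n^2)!}{(n!)^n\,n^{n^2}}\le en(2\pi n)^{-n/2}.$$

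Let $r=\lfloor\frac12\log_4n\rfloor$. Since $H(n,n)\le n\ln4$, Lemmas B.2 and B.3 show that at most $n^{n/2}e^{O(\ln^3n)}$ histograms admit rank at most $r$. Their total probability tends to zero.

*(b)* We prove the bound for every histogram on $[n]$ with all $m_t\ge n/2$. As in Lemma B.1, each round makes the histogram and the row count divisible by some $B$, then divides them by $B$. Repeating every row $B$ times undoes this division without changing the rank.

Start with $R=n$, and continue while $R\ge10^4$. We maintain $\min_tm_t\ge R/4$. In each round, put $B=\lfloor R^{1/4}\rfloor$.

*A block of rank at most three.* For each $j\in[B]$, create $j$ identical rows of type $j$. In column $a\le n-B^2$, these rows contain

$$a+(j-\theta_a)^2,$$

where $\theta_a\in[B]$ is to be chosen. Each column $a>n-B^2$ is constantly $a$. Every column is a polynomial of degree at most two in $j$, so the block has rank at most three.

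Column $a\le n-B^2$ contains exactly $\theta_a$ copies of $a$, and its other entries lie in $\{a+1,\dots,n\}$. We can therefore choose $\theta_1,\theta_2,\dots$ in order, making the remaining multiplicity of each $a\le n-B^2$ divisible by $B$.

*Two more slabs.* Put the residues modulo $B$ of the top $B^2$ levels into one slab of height one. They occupy fewer than $B^3\le n$ places. Open another slab, with its height in $[B]$ chosen to make the number of unused rows divisible by $B$.

Give each of these slabs fewer than $B$ strips of level $n$, making its number of empty places divisible by $B$. Fill the rest in groups of $B$ places, using a different level for each group. There are at most $2n/B\le n$ groups. All remaining multiplicities are now divisible by $B$, with that of level $n$ following from the total.

*The invariant.* A level occurs in at most $B$ of the quadratic columns, at most $2B$ times in each. It loses at most $B^2$ entries to a constant column, $B$ to its residue, $B+B^2$ to the adjustment by level $n$, and $B^2$ to a group. Its total loss is at most $7B^2\le7\sqrt R<R/4$, so all the required entries are available.

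The new row count is at most $R/B$. Hence the ratio $\min_tm_t/R$ falls by at most $7/\sqrt R$ in a round. Since $R$ at least halves each time, the total fall is at most

$$\frac7{100}\sum_{i\ge0}2^{-i/2}<\frac14.$$

The ratio starts at $1/2$ or more, so the invariant holds throughout.

Finally, $B\ge R^{1/5}$, so each round replaces $R$ by at most $R^{4/5}$. There are $O(\log\log n)$ rounds, each contributing rank at most five. The final matrix has fewer than $10^4$ rows and contributes bounded rank. ∎

## C Benefits and limitations

The results have the following benefits.

- The upper bounds in Theorems 2.1 and 2.2 have zero error and hold for every codebook and histogram.
- The lower bounds cover every permutation, including learned ones.

They also have limitations.

- We count ranks and core entries only. The permutation records where each value belongs, so low rank does not imply a saving in total memory.
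- The lower bounds concern exact representation at a fixed shape. They do not cover approximation, nonlinear entrywise maps, or physical indices shared between cores.
- The optimal rank for a prescribed arithmetic codebook remains open. We do not know whether Theorem 2.3(b) can be improved to a constant or extended to all histograms.
- At the exponents excluded from Theorem 2.1(c), Theorem 2.2 gives the order $k/n$, but we do not determine the leading constant.
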